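# Lower bounds for total variation multigrid on diagonal edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the $O(1/k)$ rate of the forward-backward multigrid method of Guerra and Valkonen is attained, for exponentially many iterations, in the denoising of two-valued diagonal stripes. The regulariser is isotropic total variation with periodic forward differences on $n$ pixels. The contrast and the regularisation parameter are arbitrary, and the stripe width $2L$ is large. Started from zero with sparse coarse corrections, as in the original experiments, the method has a dual gap of exact order $n/(Lk)$ for $L^3\le k\le e^{cL}$. For arbitrary monotone corrections through a fixed local prolongation, the same lower bound holds from an initial iterate that depends on $k$.

## 1 Introduction

We study the denoising problem
$$
\min_y\ \tfrac12\|y-b\|^2+\alpha\|\nabla_h y\|_{2,1}\tag{1.1}
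$$
on the periodic grid $\mathbb Z_N^2$ of $n=N^2$ pixels, with $\nabla_hy(i,j)=(y(i+1,j)-y(i,j),\,y(i,j+1)-y(i,j))$. Its dual is
$$
\min_x\ J(x):=F(x)+G(x)\quad\text{for}\quad F(x):=\tfrac12\|b-\nabla_h^*x\|^2,\tag{1.2}
$$
where $G$ is the indicator function of the constraints $|x(i,j)|\le\alpha$.

The forward-backward multigrid method (FBMG) of Guerra and Valkonen [7] interleaves projected gradient steps [4] for (1.2) with corrections from a nonsmooth coarse problem. Adapting an argument of [1], they prove $J(x^k)-\min J=O(\alpha^2n/k)$. The proof uses no property of total variation, so one might expect much faster convergence on simple images. For polyhedral constraints, as in anisotropic total variation, projected gradient does converge linearly [9].

Further $O(1/k)$ bounds are known for primal-dual multigrid [8] and for Schwarz methods [12]. The standard lower bounds concern functions built for the purpose: those of [10] have dimension proportional to $k$, and those of [6] are tuned to $k$. Exact sublinear rates for alternating projections between tangent sets are found in [11]. We know of no published lower bound for FBMG, or for its fine-grid iteration, on (1.2).

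We show that a straight edge already produces the rate $1/k$. Let $4L$ divide $N$, let $\beta>0$, and take
$$
b(i,j):=\begin{cases}\beta,& i-j\in\{1,\dots,2L\}\pmod{4L},\\ -\beta,&\text{otherwise}.\end{cases}\tag{1.3}
$$
Start FBMG from zero, and let the coarse corrections be sparse in the sense of Corollary 5.2. This includes correcting only during a fixed number of initial iterations, as in the experiments of [7], and not correcting at all. For large $L$ we prove
$$
c\,\frac{\alpha^2n}{Lk}\ \le\ J(x^k)-\min J\ \le\ C\,\frac{\alpha^2n}{Lk}\qquad(L^3\le k\le e^{cL}),\tag{1.4}
$$
where the lower bound holds already from $k=1$. The constants depend only on $\beta/\alpha$ and the parameters of the method. Taking $L$ proportional to $\log k$ shows that the bound of [7] can be improved by at most a factor of order $\log k$, even on two-valued images. On the mirror image of (1.3), by contrast, projected gradient contracts by a factor $1-c/L^2$ at every step.

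It is known that forward differences blur one of the two diagonals [5]. Caillaud and Chambolle [3] determined the resulting discretisation error by reducing the problem to one dimension, and we use the same reduction. What matters for convergence is that the blur has an exponentially small tail covering a fixed fraction of the stripe. The dual constraints are saturated throughout this tail, but the iteration saturates only $O(\log k)$ of its diagonals in $k$ steps.

After recalling the method in Section 2, we establish the tail in Section 3 and follow the saturation front in Section 4. In Section 5 we prove (1.4). We also show that no coarse problem, trigger condition, or fixed local prolongation with the standard number of coarse unknowns gives a better guarantee over all initial iterates.

**Notation.** We write $|\cdot|$ for the Euclidean norm on $\mathbb R^2$, $a_+:=\max\{a,0\}$, and $y(x):=b-\nabla_h^*x$. By scaling, we take $\alpha=1$. *From now on, all inner products of images and fields are multiplied by $L/n$.* This changes neither the adjoints nor the iterates. The gap $\Delta(x):=J(x)-\min J$ is thus $L/n$ times the one in (1.4).

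A field $x$ is *feasible* if $G(x)=0$. The positive constants $c,C$ may change from line to line. They depend only on $\beta$, the step length $\tau$, and, in Section 5, the parameters listed there. We always assume that $L$ exceeds such a constant.

## 2 Forward-backward multigrid

We first isolate the properties of the method that we need.

### 2.1 Algorithm

The gradient $\nabla F(x)=-\nabla_hy(x)$ is $8$-Lipschitz. For $\tau\in(0,1/8)$, the fine-grid step
$$
Tx:=\operatorname{prox}_{\tau G}(x-\tau\nabla F(x))
$$
is therefore nonexpansive. FBMG [7, Algorithm 3.1] sets $x^{k+1}=Tz^k$, where $z^k=x^k$ unless a trigger condition holds. If it holds, the method takes $m$ forward-backward steps $\zeta^{k,0},\dots,\zeta^{k,m}$ on a coarse problem, and sets
$$
z^k=x^k+\theta_kd^k\quad\text{for}\quad d^k=I_H^h(\zeta^{k,m}-\zeta^{k,0}).
$$
Here $I_H^h$ is the prolongation, and $\theta_k\ge0$ comes from a line search. As in the convergence proof of [7], steps that increase $J$, in particular infeasible steps, are rejected. Thus the following holds.

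**Assumption 2.1 (Monotone corrections).** The field $x^0$ is feasible and $\tau\in(0,1/8)$. For all $k\ge0$, we have $J(z^k)\le J(x^k)$ and $x^{k+1}=Tz^k$.

### 2.2 Descent estimates

For all $z$ and all feasible $w$, we have the standard estimate [2, Lemma 2.3]
$$
\Delta(Tz)+\frac1{2\tau}\|Tz-w\|^2\le\Delta(w)+\frac1{2\tau}\|z-w\|^2.\tag{2.1}
$$
Under Assumption 2.1, the choice $w=z=z^k$ gives
$$
\|x^{k+1}-z^k\|^2\le2\tau[\Delta(z^k)-\Delta(x^{k+1})]\le2\tau[\Delta(x^k)-\Delta(x^{k+1})].\tag{2.2}
$$

**Lemma 2.2.** *Under Assumption 2.1, for all $0\le j<k$ and feasible $w$,*
$$
\Delta(x^k)\le\Delta(w)+\frac{r_j^2}{2\tau(k-j)},\quad\text{where}\quad r_j:=\|x^j-w\|+\sum_{i=j}^{k-1}\|z^i-x^i\|.
$$

*Proof.* We may suppose that $a:=2\tau[\Delta(x^k)-\Delta(w)]>0$. By (2.1) and monotonicity, $\|x^{i+1}-w\|^2+a\le\|z^i-w\|^2$ for $i<k$. With $S:=\sum_{i<l<k}\|z^l-x^l\|$, it follows that
$$
r_i^2\ge(\|z^i-w\|+S)^2\ge(\|x^{i+1}-w\|+S)^2+a=r_{i+1}^2+a.
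$$
Now sum over $i=j,\dots,k-1$. ∎

Let $x^*$ solve (1.2). Then $y^*:=y(x^*)$ is the unique solution of (1.1). With $\mu:=|\nabla_hy^*|$ taken pixelwise, optimality gives $\nabla_hy^*=\mu x^*$. In particular, $|x^*|=1$ wherever $\mu>0$. Expanding $F$, we obtain for every feasible $x$ that
$$
\begin{aligned}
\Delta(x)&=\langle\nabla_hy^*,x^*-x\rangle+\tfrac12\|y(x)-y^*\|^2\\
&\ge\tfrac12\|\mu^{1/2}(x-x^*)\|^2+\tfrac12\|y(x)-y^*\|^2.
\end{aligned}\tag{2.3}
$$

## 3 The diagonal edge problem

From now on, $b$ is given by (1.3). In this section we describe the solution, and construct almost optimal fields that lie far from it.

### 3.1 Reduction to one dimension

Given pairs $x_s=(u_s,v_s)$ for $s=1,\dots,L$ with $v_L=0$, extend them to $s\in\mathbb Z$ by
$$
(u_{1-s},v_{1-s})=(v_s,u_s)\quad\text{and}\quad(u_{s+2L},v_{s+2L})=-(u_s,v_s).
$$
We call the field $x(i,j):=(v_{i-j},-u_{i-j})$ *symmetric*. The pixels with $i-j\equiv s$ or $1-s\pmod{2L}$ form the *site* $s$. Our normalisation gives $\|x\|^2=\sum_{s=1}^L|x_s|^2$.

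Define the *flux* and the *curl* by
$$
\sigma_s:=u_{s+1}+v_s\quad\text{and}\quad\omega_s:=u_{s+1}-v_s.
$$
Then $\sigma_0=2u_1$ and $\sigma_L=\omega_L=0$. The image $y(x)$ depends only on $s=i-j$, satisfies $y_{1-s}=y_{s+2L}=-y_s$, and is given by
$$
y_s=\beta+\sigma_s-\sigma_{s-1}\qquad(1\le s\le L).
$$
Its differences $g_s:=y_{s+1}-y_s$ satisfy $g_0=2y_1$, $g_L=0$, and $g_s=\sigma_{s+1}-2\sigma_s+\sigma_{s-1}$ for $0<s<L$. In what follows, these indices stay within $\{0,\dots,L\}$.

The gradient $\nabla_hy(x)$ is the symmetric field with pairs $(g_{s-1},g_s)$. Hence $T$ preserves symmetry. As $T^k0$ converges to a solution, we may take $x^*$ symmetric. Then
$$
(g_{s-1}^*,g_s^*)=\mu_s(u_s^*,v_s^*)\quad\text{with}\quad\mu_s=|(g^*_{s-1},g^*_s)|.\tag{3.1}
$$
For a symmetric feasible field, the identity in (2.3) reads
$$
\Delta(x)=\tfrac12g_0^*(\sigma_0^*-\sigma_0)+\sum_{s=1}^{L-1}g_s^*(\sigma_s^*-\sigma_s)+\frac12\sum_{s=1}^L(y_s-y_s^*)^2.\tag{3.2}
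$$
Since all components of such a field are at most one, it also satisfies
$$
\min\{v_s,u_{s+1}\}\ge\sigma_s-1.\tag{3.3}
$$

### 3.2 The solution

A constant flux below $\sqrt2$ can be carried by a curl-free field strictly inside the constraints. Nevertheless, the solution saturates the constraints for as long as its flux exceeds $1$. We show that the flux stays between these two values over a fixed fraction of the stripe.

**Proposition 3.1.** *There are constants $\delta\in(0,\frac1{10})$, $c_0\in(0,\frac1{16}]$ and $s_0\ge1$ such that the following hold with $\ell:=\lfloor c_0L\rfloor$.*

1. *We have $g_s^*\ge0$ and $0\le\sigma_s^*\le2$. For $s\ge1$, we have $0\le y_s^*\le\beta$, and $p_s:=\sigma^*_{s-1}-\sigma^*_s$ satisfies $\sum_{r\ge s}g_r^*\le p_s\le2/s$.*
2. *We have $\sigma_s^*\ge1+4\delta$ for $s\le\ell$, and $\sigma_s^*\le\sqrt2-4\delta$ for $s\ge s_0$.*
3. *We have $c\le g_0^*\le C$. For $1\le s\le\ell$, we have $\mu_s>0$ and $u_s^*,v_s^*\ge\delta$.*
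4. *We have $v_s^*\le\sigma_s^*/2$ for $s_0\le s\le\ell$.*

*Proof.* We omit the stars.

*Step 1: monotonicity.* On images with our symmetries, the objective of (1.1) is
$$
\frac12\sum_{s=1}^L(y_s-\beta)^2+\sum_{s=1}^L|(g_{s-1},g_s)|.
$$
Replacing each $y_s$ by $\min\{\beta,|y_1|+\sum_{r=1}^{s-1}|g_r|\}$ increases no term. By uniqueness, $0\le y_1\le\dots\le y_L\le\beta$. Hence $p_s=\beta-y_s$ is nonnegative and nonincreasing, with sum $\sigma_0\le2$. Moreover, $p_s=p_L+\sum_{r\ge s}g_r$. This proves item 1. We also note that $\sum_{r\ge0}g_r\le2\beta$.

*Step 2: the support of $g$.* Since $y_L\ge\beta-2/L>0$, there is a last index $\bar s<L$ with $g_{\bar s}>0$. By (3.1), $x_{\bar s+1}=(1,0)$, so $\sigma_{\bar s+1}\le1$. On the other hand, $\sigma_{\bar s}>1$: it equals $2$ if $\bar s=0$, and $1+g_{\bar s}/\mu_{\bar s}$ otherwise. As $\sigma$ is nonincreasing, $\sigma_s>1$ exactly when $s\le\bar s$.

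For these $s$, (3.3) gives $u_{s+1}>0$. Backward induction in $g_s=\mu_{s+1}u_{s+1}$ then gives $g_s>0$. Consequently,
$$
v_{\bar s+1}=0\quad\text{and}\quad 0<v_s=\sigma_s-\sqrt{1-v_{s+1}^2}\qquad(1\le s\le\bar s).\tag{3.4}
$$

*Step 3: the lower bound on the flux.* Put $a_s:=(\sigma_s-1)_+$, a nonincreasing sequence. By (3.4), $v_s\le a_s+v_{s+1}^2$ for $1\le s\le\bar s$. Backward induction shows that $v_s\le2a_s$, and hence $u_s\ge\sqrt3/2$, whenever $1\le s\le\bar s+1$ and $a_s\le1/4$. In particular $a_0>1/4$, as otherwise $a_1\le1/4$ would force $\sigma_0=2u_1\ge\sqrt3$.

For every $s\ge1$ with $a_s\le1/4$, we get $g_s\le3a_sg_{s-1}\le\frac34g_{s-1}$; for $s>\bar s$ this is trivial. Hence $\sum_{r\ge s}g_r\le12a_sg_{s-1}$, and
$$
a_{s-1}\le a_s+p_s\le(1+12g_{s-1})a_s+2/L.
$$
Iterating back to the last index at which $a$ exceeds $1/4$, we obtain $1/4\le e^{24\beta}(a_s+2s/L)$. With $c_0:=e^{-24\beta}/16$, it follows that $a_s\ge2c_0$ for all $s\le\ell$. In particular, $\ell\le\bar s$.

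By (3.3), $u_s,v_s\ge2c_0$ for $1\le s\le\ell$, so $c\le g_s/g_{s-1}\le C$ for these $s$. For $s=\lceil4/\beta\rceil$, this gives $\beta/2\le y_s\le\sum_{r<s}g_r\le Cg_0$. Item 3 follows for any $\delta\le2c_0$.

*Step 4: the upper bound on the flux.* We have $\sigma_0-\sigma_1\ge g_1\ge2\epsilon_1$ for a constant $\epsilon_1>0$. If $\sigma_0\le\sqrt2+\epsilon_1$, then $\sigma_1\le\sqrt2-\epsilon_1$.

Otherwise $u_1>(\sqrt2+\epsilon_1)/2$. Choose $\epsilon_2>0$ such that $u+v\le\sqrt2-2\epsilon_2$ on the part of the unit disc where $u\ge(\sqrt2+\epsilon_1)/2$. Since $u_{s+1}-u_s=\sigma_s-(u_s+v_s)$, the sequence $u_s$ grows by at least $\epsilon_2$ per step for as long as $\sigma_s>\sqrt2-\epsilon_2$. It cannot exceed one, so $\sigma_{s_0}\le\sqrt2-\epsilon_2$ for $s_0:=\lceil1/\epsilon_2\rceil$.

In both cases, item 2 holds with $4\delta:=\min\{2c_0,\epsilon_1,\epsilon_2\}$.

*Step 5: item 4.* We use backward induction in (3.4). If $s_0\le s\le\bar s$ and $v_{s+1}\le1/\sqrt2$, then $v_s\le\sigma_s-1/\sqrt2\le\sigma_s/2\le1/\sqrt2$. ∎

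Put
$$
\bar v:=\tfrac1{\sqrt2}-\delta,\qquad\rho(v):=\frac v{\sqrt{1-v^2}},\qquad q:=\rho(\bar v)<1.
$$
For $v,v'\in[\delta,\bar v]$, the mean value theorem gives
$$
\sqrt{1-v'^2}-\sqrt{1-v^2}\le\rho(v)(v-v')_+\quad\text{and}\quad\rho(v)\le\rho(v')[1+C(v-v')_+].\tag{3.5}
$$
By Proposition 3.1, the ratios $\rho_s:=g_s^*/g^*_{s-1}=\rho(v_s^*)$ satisfy
$$
\delta\le\rho_s\le1/\delta\quad(1\le s\le\ell)\qquad\text{and}\qquad\rho_s\le q\quad(s_0\le s\le\ell).\tag{3.6}
$$
We can thus fix a constant $c_1>0$ with $g^*_{\lfloor\ell/2\rfloor}\le e^{-2c_1L}$. For $e^{-2c_1L}\le\epsilon\le1$, let $R(\epsilon)$ be the least $R>s_0$ with $g_R^*\le\epsilon$. Then
$$
R(\epsilon)\le\ell/2\quad\text{and}\quad c\epsilon\le g^*_{R(\epsilon)}\le\epsilon.\tag{3.7}
$$
Finally, (2.3), $\mu_1\ge c$, and the Cauchy–Schwarz inequality show for every symmetric feasible $x$ that
$$
|\sigma_s-\sigma_s^*|\le2|u_1-u_1^*|+\sum_{r=1}^s|y_r-y_r^*|\le C\sqrt{(s+1)\Delta(x)}.\tag{3.8}
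$$

### 3.3 Truncated solutions

Removing the curl beyond site $R$ costs only $O(g_R^*)$.

**Lemma 3.2.** *For $s_0<R\le\ell$, there is a symmetric feasible field $w^R$ with $\Delta(w^R)\le Cg_R^*$ and $w_s^R=\frac12(\sigma^*_{s-1},\sigma^*_s)$ for $s>R$. In particular, $|w_s^R|\le1-\delta$ for $s>R$.*

*Proof.* For $s\le s_0$, take $w^R_s:=x_s^*$. On the remaining sites $s=R,\dots,s_0+1$, define $w^R_s=(u_s,v_s)$ backwards by
$$
v_R:=\sigma_R^*/2,\qquad u_s:=\sqrt{1-v_s^2},\qquad v_{s-1}:=\sigma^*_{s-1}-u_s\ \text{ if }s-1>s_0.
$$
Proposition 3.1(4), (3.4), and induction give $v_s^*\le v_s\le\sigma_s^*/2$. Hence the field is well defined and feasible.

Put $\varepsilon_R:=v_R-v_R^*$, and $\varepsilon_{s-1}:=u_s^*-u_s$ for $s_0<s\le R$. For these $s$, we have $\varepsilon_s=v_s-v_s^*$, so (3.5) gives $0\le\varepsilon_{s-1}\le\rho(v_s)\varepsilon_s$. This first yields $\varepsilon_s\le q^{R-s}$, and then
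$$
\varepsilon_{s_0}\le\prod_{s=s_0+1}^R\rho_s(1+Cq^{R-s})\le Cg_R^*.
$$
The flux of $w^R$ agrees with $\sigma^*$ except at $s_0$, where it is smaller by $\varepsilon_{s_0}$. By (3.2), $\Delta(w^R)=g^*_{s_0}\varepsilon_{s_0}+\varepsilon_{s_0}^2\le Cg_R^*$. ∎

**Lemma 3.3.** *We have $\Delta(0)\le C$. For every $k\ge1$, there is a feasible $w$ with $\|w\|^2\le Ck^{1/2}$ and $\Delta(w)\le Ck^{-1/2}$.*

*Proof.* The first claim follows from (3.2) and Proposition 3.1(1). Let $R:=\lfloor\sqrt k\rfloor$. If $R\le s_0$, take $w=0$. If $R>\ell$, take $w=x^*$, for which $\|w\|^2\le L$.

Otherwise, for each $s\ge R$, multiply the components $v_s$ and $u_{s+1}$ of $w^R$ by $\chi_s:=(2-s/R)_+$. The resulting field $w$ is feasible, and $\|w\|^2\le2R$. In (3.2), the linear part increases by at most $2\sum_{s\ge R}g_s^*\le4/R$. The image changes only for $s>R$, where $|y_s-y_s^*|\le p_s+2|\chi_s-\chi_{s-1}|$. Hence the quadratic part increases by at most $C/R$. Finally, $\Delta(w^R)\le Cg_R^*\le C/R$. ∎

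## 4 The fine-grid iteration

We now study $\tilde x^k:=T^k0$, writing $\tilde x_s^k=(u_s^k,v_s^k)$ and $\Delta_k:=\Delta(\tilde x^k)$. One step reads
$$
(1+\lambda_s^k)\tilde x_s^k=\tilde x_s^{k-1}+\tau(g^{k-1}_{s-1},g_s^{k-1}),\tag{4.1}
$$
where $0\le\lambda_s^k\le C$, and $|\tilde x^k_s|=1$ if $\lambda_s^k>0$. In the latter case, we call site $s$ *active at time $k$*. By induction, $v_s^k=u^k_{s+1}=0$ for $s\ge k$, so site $s$ is not active before time $s$.

Let $(P\sigma)_s:=2\tau\sigma_{s-1}+(1-4\tau)\sigma_s+2\tau\sigma_{s+1}$, which is a convex combination. For $0<s<L$, (4.1) gives
$$
\sigma_s^k=(P\sigma^{k-1})_s-\lambda_s^kv_s^k-\lambda_{s+1}^ku_{s+1}^k\quad\text{and}\quad\omega_s^k=V_s^k-U_{s+1}^k,\tag{4.2}
$$
where the accumulated reactions of the constraints are
$$
U_s^k:=\sum_{j=1}^k\lambda_s^ju_s^j\quad\text{and}\quad V_s^k:=\sum_{j=1}^k\lambda_s^jv_s^j.
$$
Thus curl is created only at active sites.

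### 4.1 A maximum principle

Lemmas 2.2 and 3.3 bound $\Delta_k$. Applying (2.2) and the Cauchy–Schwarz inequality on dyadic blocks of iterations then bounds the path length:
$$
\Delta_k\le Ck^{-1/2}\quad\text{and}\quad\sum_{j=1}^k\|\tilde x^j-\tilde x^{j-1}\|\le Ck^{1/4}\qquad(k\ge1).\tag{4.3}
$$

**Lemma 4.1.** *There is a constant $k_1$ such that $|\sigma_s^k|\le2\bar v$ for all $k\ge k_1$ and $s_0\le s\le L$.*

*Proof.* Let $a:=\sqrt2-3\delta>1$. By (3.8) and (4.3), there is a constant $k_0$ with $|\sigma^k_{s_0}|\le a$ for $k\ge k_0$. For these $k$, define $\xi_s^k:=(|\sigma_s^k|-a)_+$ for $s_0\le s\le L$. This vanishes at both end points, and we extend it by zero to $\mathbb Z$.

If $|\sigma_s^k|>1$, then $v_s^k$ and $u^k_{s+1}$ both have the sign of $\sigma_s^k$. In that case, (4.2) gives $|\sigma_s^k|\le|(P\sigma^{k-1})_s|$. By convexity, $\xi^k\le P\xi^{k-1}$ on $\mathbb Z$ for $k>k_0$. Since $\sum_s\xi_s^{k_0}\le k_0$, the Fourier representation of the kernel of $P^{k-k_0}$ yields
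$$
\xi_s^k\le\frac{k_0}{2\pi}\int_{-\pi}^{\pi}\bigl(1-8\tau\sin^2\tfrac\phi2\bigr)^{k-k_0}\,d\phi.
$$
The right-hand side does not depend on $L$, and is at most $\delta$ for large $k$. ∎

### 4.2 The saturation front

Let $f(k)$ be the largest site active at some time up to $k$, or zero if there is none. By (4.2), $\omega_s^k=0$ for $s>f(k)$. Lemma 4.1 therefore gives
$$
|\tilde x_s^k|=\tfrac12|(\sigma^k_{s-1},\sigma_s^k)|\le1-\delta\quad\text{if }k\ge k_1\text{ and }s\ge\max\{f(k),s_0\}+2.\tag{4.4}
$$
Let $t_s:=\inf\{k\mid f(k)\ge s\}\in[s,\infty]$.

**Lemma 4.2.** *There is a constant $s_1\ge\max\{k_1,s_0+1\}$ such that the following hold for $s\ge s_1$.*

1. *If $t_{s+1}<\infty$, then $f(t_{s+1})=s+1$ and $|\omega_s^{t_{s+1}-1}|>2\delta$.*
2. *If site $s\le\ell$ is active at time $k$, then $u_s^k,v_s^k\ge\delta$, and $|\sigma_r^k-\sigma_r^*|\le\eta_s:=Ct_s^{-1/8}$ for all $r\le s$.*

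*Proof.* Let $s\ge\max\{k_1,s_0+1\}$ and $k=t_{s+1}$. Put $\hat\sigma:=P\sigma^{k-1}$, with $\hat\sigma_L:=0$. By Lemma 4.1, $|\hat\sigma_r|\le2\bar v$ for $r\ge s$. At a site $r>s$, the right-hand side of (4.1) equals
$$
\tfrac12(\hat\sigma_{r-1}+\omega^{k-1}_{r-1},\ \hat\sigma_r-\omega_r^{k-1}).
$$
Since $\omega_r^{k-1}=0$ for $r>s$, no site beyond $s+1$ is active at time $k$. Site $s+1$ must then be active, which requires $|\hat\sigma_s+\omega_s^{k-1}|>\sqrt2$. This proves item 1.

As $\omega_s^{t_s-1}=0$, the iterates travel a distance of at least $\sqrt2\delta$ between times $t_s-1$ and $t_{s+1}-1$. Hence (4.3) gives $f(k)\le Ck^{1/4}$ for all $k\ge1$.

If site $s$ is active at time $k$, then $s\le Ck^{1/4}$ and $k\ge t_s$. The flux estimate in item 2 now follows from (3.8) and (4.3). Since $t_s\ge s$, we can choose $s_1$ so that $\eta_s\le\delta$ for $s\ge s_1$. Then $\sigma^k_{s-1},\sigma_s^k\ge1+3\delta$, and (3.3) finishes the proof. ∎

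The next estimate is the main step. It shows that the front needs time of order at least $1/g_s^*$ to reach site $s$.

**Proposition 4.3.** *For $1\le k\le e^{c_1L}$, we have $f(k)\le\ell/2$ and $g^*_{f(k)}\ge c/k$.*

*Proof.* Fix any $K\ge1$ with $f:=f(K)\le\ell$. We will show that
$$
Kg_f^*\ge c.\tag{4.5}
$$
If $t_{\lfloor\ell/2\rfloor}$ is finite, Lemma 4.2(1) lets us take it as $K$. This gives $t_{\lfloor\ell/2\rfloor}\ge ce^{2c_1L}>e^{c_1L}$, so both claims follow from (4.5).

For $f\le s_1$, (4.5) is immediate from (3.6), so let $f>s_1$. Below, $k\le K$ and $s_1\le s\le f$. By Lemma 4.2(2), $U_s^k$ and $V_s^k$ are nonnegative and nondecreasing in $k$. We will use the following consequence of (4.2): if $j\le k$ is the last time at which site $s+1$ is active, then
$$
U^k_{s+1}=U^j_{s+1}\quad\text{and}\quad\omega_s^k\ge\omega_s^j.\tag{4.6}
$$

*Step 1: the reactions decay geometrically.* We show by downward induction on $s$ that $\omega_s^k\ge0$, and that $v_s^k\le\bar v$ whenever $s$ is active at time $k$. The second property follows from the first by Lemma 4.1, because $2v_s^k=\sigma_s^k-\omega_s^k$.

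If $s+1$ has not been active up to time $k$, as is the case for $s=f$, then $\omega_s^k=V_s^k\ge0$. Otherwise, let $j$ be as in (4.6). The induction hypothesis gives $u^j_{s+1}\ge1/\sqrt2$, so $\omega_s^k\ge2u_{s+1}^j-\sigma_s^j\ge0$. This completes the induction.

At active times we thus have $\delta\le v_s^k/u_s^k\le q$. Together with $0\le\omega_s^k\le2$, this gives
$$
U^k_{s+1}\le V_s^k\le qU_s^k\quad\text{and}\quad1+U_s^k\le\tfrac3\delta(1+U^k_{s+1}).\tag{4.7}
$$
By Lemma 4.2(1), $V^K_{f-1}\ge\omega_{f-1}^{t_f-1}>2\delta$. Hence
$$
U_s^K\ge2\delta q^{s-f}\qquad(s_1\le s<f).\tag{4.8}
$$
As $U^K_{s_1}\le CK$, we get $K\ge cq^{-f}$. This holds for every $K$ with $s_1<f(K)\le\ell$, so $t_s\ge cq^{-s}$ for $s_1<s\le\ell$. Consequently,
$$
\sum_{s=s_1}^\ell\eta_s\le C.\tag{4.9}
$$

*Step 2: the curl behind the front.* Choose $\nu\in(0,1)$ with $q(3/\delta)^\nu\le1$. We show by downward induction on $s$ that
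$$
\omega_s^*-\omega_s^k\le(1+U^k_{s+1})^{-\nu}+\frac{2\eta_s}{1-q}.\tag{4.10}
$$
If $s+1$ has not been active up to time $k$, this holds because $\omega_s^*\le1$ and $\omega_s^k\ge0$. Otherwise, by (4.6), we may assume that $s+1$ is active at time $k$. We use $\omega_s=2u_{s+1}-\sigma_s$ and $2v_{s+1}=\sigma_{s+1}-\omega_{s+1}$. Together with (3.5), Lemma 4.2(2), and the induction hypothesis, these give
$$
\begin{aligned}
\omega_s^*-\omega_s^k&\le2q(v^k_{s+1}-v^*_{s+1})_++\eta_{s+1}\\
&\le q(\omega^*_{s+1}-\omega^k_{s+1})_++2\eta_{s+1}\\
&\le q(1+U^k_{s+2})^{-\nu}+\frac{2\eta_{s+1}}{1-q}.
\end{aligned}
$$
Now (4.10) follows from (4.7), the choice of $\nu$, and $\eta_{s+1}\le\eta_s$.

*Step 3: the exact decay.* If $s$ is active at time $k$, then (4.10), (4.7), and Lemma 4.2(2) give $v_s^k-v_s^*\le C\eta_s+C(U_s^k)^{-\nu}$. Summing over the active times and using (3.5), we get
$$
V_s^K=\sum_k\rho(v_s^k)(U_s^k-U_s^{k-1})\le\rho_s\int_0^{U_s^K}(1+C\eta_s+Ct^{-\nu})\,dt.
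$$
For $s<f$, (4.7) and (4.8) turn this into
$$
U^K_{s+1}\le V_s^K\le\rho_sU_s^K\bigl(1+C\eta_s+Cq^{\nu(f-s)}\bigr).
$$
By (4.9), the product of the factors in parentheses is bounded. Therefore
$$
2\delta<V^K_{f-1}\le CU^K_{s_1}\prod_{s=s_1}^{f-1}\rho_s\le CKg^*_{f-1}\le CKg_f^*.
$$
This is (4.5). ∎

### 4.3 The matching upper bound

**Lemma 4.4.** *For $L^3/3\le k\le e^{c_1L}$, we have $\Delta_k\le C/k$.*

*Proof.* Write $D_k:=k\Delta_k$. For $1\le k\le e^{c_1L}$, put $R:=\max\{R(1/k),f(k)+1\}$. By (3.6), (3.7), and Proposition 4.3, we have $c/k\le g_R^*\le1/k$. Hence $\mu_s\ge g_s^*\ge cq^{s-R}/k$ for $1\le s\le R$. Now (2.3) gives
$$
\sum_{s=1}^R|\tilde x_s^k-x_s^*|^2\le\sum_{s=1}^R\min\{4,CD_kq^{R-s}\}\le C+C\log(1+D_k).
$$
Since $\Delta(w^R)\le C/k$, the same argument gives $\sum_{s\le R}|w_s^R-x_s^*|^2\le C$.

For $s>R$, we have $\tilde x^k_s-w_s^R=\frac12(\sigma^k_{s-1}-\sigma^*_{s-1},\sigma_s^k-\sigma_s^*)$. By (3.8), these sites contribute at most $CL^2\Delta_k$ to $\|\tilde x^k-w^R\|^2$. Lemma 2.2, started at time $k$ with $w=w^R$, thus yields for $j\in\{2k,2k+1\}$ that
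$$
D_j\le C+C\log(1+D_k)+CL^2D_k/k.
$$
If $k$ exceeds a sufficiently large constant multiple of $L^2$, this implies $D_j\le C+D_k/4$.

Lemma 2.2 with $w=x^*$ also gives $D_k\le L/(2\tau)$ for all $k$. Starting from any $k\in[L^3/3,e^{c_1L}]$, we can halve the index $i:=\lceil\frac12\log_2L\rceil$ times while keeping it above $cL^{5/2}$. Hence $D_k\le C+4^{-i}L/(2\tau)\le C$. ∎

## 5 Rates for the multigrid method

We first treat corrections of bounded total length, and then arbitrary monotone corrections from a fixed coarse space.

### 5.1 Sparse coarse corrections

**Theorem 5.1 (Exact rate).** *Let $b$ be given by (1.3), let Assumption 2.1 hold, and suppose that*
$$
\|x^0\|+\sum_{k\ge0}\|z^k-x^k\|\le M.\tag{5.1}
$$
*There are $c,C,L_0>0$, depending only on $\beta,\tau,M$, such that for $L\ge L_0$,*
$$
\Delta(x^k)\ge\frac ck\quad(1\le k\le e^{c_1L})\qquad\text{and}\qquad\Delta(x^k)\le\frac Ck\quad(L^3\le k\le e^{c_1L}).
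$$
*In the first range, the root mean square pixel error of $y(x^k)$ against $y^*$ is at least $c/(Lk)$.*

*Proof.* As $T$ is nonexpansive, $\|x^k-\tilde x^k\|\le M$ for all $k$.

For the lower bound, we may assume by monotonicity that $k\ge k_1$. Let $\Sigma$ be the set of pixels in the $W:=\lceil(M+1)^2/\delta^2\rceil$ consecutive sites starting from $\max\{f(k),s_0\}+2$. Write $\|\cdot\|_\Sigma$ for the norm of the restriction to $\Sigma$. By Proposition 4.3 and (3.6), these sites do not exceed $\ell$, and $\mu\ge c/k$ on $\Sigma$.

On $\Sigma$ we have $|x^*|=1$, whereas $|\tilde x^k|\le1-\delta$ by (4.4). Hence
$$
\|x^k-x^*\|_\Sigma\ge\delta\sqrt W-M\ge1,
$$
and (2.3) gives $\Delta(x^k)\ge c/k$.

For the upper bound, apply Lemma 2.2 with $j=\lfloor k/2\rfloor$ and $w=\tilde x^j$. Then $r_j\le2M$, and Lemma 4.4 bounds $\Delta(w)$.

Finally, let $E$ be the root mean square error, so that $\|y(x^k)-y^*\|^2=LE^2$. Since $\|y^*\|^2\le L\beta^2$, we have
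$$
\Delta(x^k)=\tfrac12\|y(x^k)\|^2-\tfrac12\|y^*\|^2\le L(\beta E+E^2/2).
$$
The last claim follows. ∎

**Corollary 5.2.** *Run FBMG from $x^0=0$ with the bilinear transfer operators of [7] and $m$ coarse steps per correction. Suppose that one of the following holds.*

1. *Corrections occur only in the first $k_c$ iterations, and use the coarse denoising problem of [7, Section 4]. The line search is arbitrary, subject to Assumption 2.1.*
2. *For each $k$, at most $Ak^\gamma$ corrections occur in the first $k$ iterations, where $0\le\gamma<1/2$. The coarse problems satisfy [7, Assumptions 2.1 and 2.2]. The line search enforces the sufficient decrease condition of [7, Algorithm 3.1] with parameter $\kappa$, and $\theta_k\le\bar\theta$.*

*Then (5.1) holds with $M$ depending only on $\beta$, $\tau$, the parameters named here, and the coarse step length and Lipschitz constant. In particular, (1.4) holds for large $L$.*

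*Proof.* In the first case, the coarse data term is $\frac12\|\nabla_H^*\zeta-b_H\|^2$. With $I_h^H$ denoting the restriction, the coarse steps therefore use the gradient
$$
\nabla_H\nabla_H^*(\zeta-\zeta^{k,0})+I_h^H\nabla F(x^k).
$$
Each is followed by a pixelwise projection that fixes $\zeta^{k,0}$. Moreover, $\nabla F(x)=\nabla_h\nabla_h^*x-\nabla_hb$, and $\nabla_hb$ is supported on site $1$. Every operation thus enlarges the supports of the fine iterates and of $\zeta-\zeta^{k,0}$ by boundedly many diagonals. For $k\le k_c$, the feasible fields $x^k$ and $z^k$ vanish outside boundedly many sites, which gives (5.1).

In the second case, we take the subgradient $0\in\partial G(x^k)$ in [7, Corollary 2.5]. This gives
$$
\langle\nabla F(x^k),d^k\rangle\le-c\sum_{j<m}\|\zeta^{k,j+1}-\zeta^{k,j}\|^2\le-c\|d^k\|^2.
$$
If $\theta_k>0$, then $z^k$ is feasible, so the left-hand side equals $J'(x^k;d^k)$. The sufficient decrease condition $J(z^k)\le J(x^k)+\kappa\theta_kJ'(x^k;d^k)$ and $\theta_k\le\bar\theta$ now imply
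$$
\|z^k-x^k\|^2\le C[\Delta(x^k)-\Delta(x^{k+1})].
$$
By the Cauchy–Schwarz inequality,
$$
\sum_{j\le i<k}\|z^i-x^i\|\le C\sqrt{k^\gamma\Delta(x^j)}.\tag{5.2}
$$
For $j=0$, this is at most $Ck^{1/4}$. Lemmas 2.2 and 3.3 then give $\Delta(x^k)\le Ck^{-1/2}$. For $k=2j$, the right-hand side of (5.2) is consequently at most $Cj^{\gamma/2-1/4}$. This is summable over $j=1,2,4,\dots$ ∎

**Remark 5.3.** The horizon $e^{c_1L}$ in Theorem 5.1 is optimal up to the value of $c_1$. Indeed, summing (2.1) with $w=x^*$ gives $\sum_{k\ge1}\Delta_k\le L/(2\tau)$. Hence $\Delta_k\ge c/k$ cannot hold for all $k\le e^{CL}$ when $C$ is large.

**Remark 5.4.** Replace $i-j$ by $i+j$ in (1.3). Then the fields $x(i,j)=\frac12(\sigma_{i+j},\sigma_{i+j})$ with $\sigma_{s+2L}=-\sigma_s$ form a subspace that $\nabla F$ and $T$ preserve. On it, $\nabla_h^*x=\sigma_{s-1}-\sigma_s$, so the Poincaré inequality gives $\nabla_h\nabla_h^*\ge c/L^2$. Thus $T$ contracts there by the factor $1-c/L^2$, and $T^k0$ reaches the gap $\epsilon$ in $O(L^2\log(L/\epsilon))$ steps. For (1.3) itself, Theorem 5.1 shows that $\Theta(1/\epsilon)$ steps are needed when $Ce^{-c_1L}\le\epsilon\le cL^{-3}$.

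### 5.2 Arbitrary coarse corrections

We now drop all conditions on the frequency and the length of the corrections.

**Assumption 5.5 (Fixed local prolongation).** We have $z^k-x^k\in\mathcal V$ for all $k$. The subspace $\mathcal V$ is spanned by two fields for each coarse node $l\in(2\mathbb Z_N)^2$, both supported within $\ell^\infty$-distance $r_0\in\mathbb N$ of $l$.

The bilinear prolongation has $r_0=1$. The assumption allows prolongation weights that depend on the data, exact coarse solves, and any number of further levels. It excludes prolongations that change with the iterate, as in [1].

**Theorem 5.6.** *Let $b$ be given by (1.3). There are $c,L_0>0$, depending only on $\beta,\tau,r_0$, with the following property. For $L\ge L_0$, every $\mathcal V$ as above, and every $1\le k\le e^{c_1L}$, there is a feasible $x^0$ with $\Delta(x^0)\le1/k$ such that every sequence satisfying Assumptions 2.1 and 5.5 has $\Delta(x^k)\ge c/k$.*

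*Proof.* Take $R:=R(\epsilon/k)$ for a small constant $\epsilon>0$. By Lemma 3.2 and (3.7), we can choose $\epsilon$ so that
$$
k\Delta(w^R)\le\min\{1,\delta^2/(128\tau)\}.
$$
Put $W:=4r_0+6$ and $n':=n/(4L)$. Let $\Sigma$ consist of the $Wn'$ pixels with $i-j\in\{R+1,\dots,R+W\}\pmod{4L}$. On $\Sigma$, we have $|w^R|\le1-\delta$, and $\mu\ge c/k$ by (3.6) and (3.7).

Let $Z$ be the space of fields $\psi$ supported on $\Sigma$ with $\nabla_h^*\psi=0$ and $\psi\perp\mathcal V$. There are $2Wn'$ unknowns, and the divergence imposes at most $(W+2)n'$ equations. A coarse node whose fields meet $\Sigma$ lies in a window of $W+4r_0$ residues of $i-j$. This window contains $(W+4r_0)n'/4$ coarse nodes, each contributing two equations. Hence
$$
\dim Z\ge\bigl[2W-(W+2)-(W+4r_0)/2\bigr]n'=n'.
$$
Let $\psi$ be a vertex of the polytope of fields in $Z$ whose entries all lie in $[-1,1]$. At least $\dim Z$ of its entries equal $\pm1$, so $\|\psi\|^2\ge(L/n)n'=1/4$.

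Both fields $w^R\pm\frac\delta2\psi$ are feasible and have the same gap as $w^R$. One of them, which we take as $x^0$, satisfies
$$
|\langle\psi,x^0-x^*\rangle|\ge\tfrac\delta2\|\psi\|^2\ge\tfrac\delta4\|\psi\|.
$$
The coarse corrections are orthogonal to $\psi$. By (2.2), therefore,
$$
|\langle\psi,x^k-x^0\rangle|\le\|\psi\|\sum_{i<k}\|x^{i+1}-z^i\|\le\|\psi\|\sqrt{2\tau k\Delta(x^0)}\le\tfrac\delta8\|\psi\|.
$$
It follows that $\|x^k-x^*\|_\Sigma\ge\delta/8$, and (2.3) finishes the proof. ∎

### 5.3 Conclusions

The rate $1/k$ of [7] is the actual behaviour of FBMG with sparse corrections on wide diagonal stripes, over exponentially many iterations and for every contrast. The slow part of the error is a divergence-free field on which the constraints act only through exponentially small multipliers. By Theorem 5.6, changing the coarse problem or the fixed local prolongation does not remove this obstruction uniformly over initial iterates.

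Our results do not determine the rate from $x^0=0$ when corrections continue at a fixed frequency; there we have only Theorem 5.6. We have also not treated noise, other boundary conditions, or edges of other slopes.
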